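# A Short Proof of Fast Repeated Sampling for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Yin, Zhang and Zhang (2024) showed that the eigendecomposition of a rank-$d$ kernel on $n$ items can be preprocessed in $O(nd^{\omega-1})$ time and $O(nd)$ space so that an exact sample from its determinantal point process costs $O(k^3\log n+k^{\omega-1}d^2)$ time. Here $k$ is the sample size and $\omega$ is the matrix multiplication exponent. Their proof analyzes a random descent in a recursively built tree, maintains an inverse by the Woodbury identity, and quotes the conditional probabilities of the process.

We prove the full theorem with none of these tools. The data structure is one array of running sums. A single Gram–Schmidt invariant accounts for both the update rule and the output distribution. All bounds remain worst-case, and the term $k^{\omega-1}d^2$ improves to $k^\omega d$.

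## 1 INTRODUCTION

Determinantal point processes model diverse subsets of a ground set (Kulesza and Taskar, 2012). Applications often need many samples from one kernel whose rank $d$ is far below the number $n$ of items. It then pays to process the kernel once, so that later samples read only a small part of it.

**Definition 1.1** (DPP). Let $\mathcal L\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. A random set $Y\subseteq[n]$ follows the *determinantal point process* (DPP) with kernel $\mathcal L$ if $\Pr[Y]\propto\det(\mathcal L_Y)$, where $\mathcal L_Y$ is the principal submatrix indexed by $Y$.

**Definition 1.2** (Repeated sampling). The input consists of numbers $\lambda_1,\dots,\lambda_d\ge0$ and orthonormal vectors $u_1,\dots,u_d\in\mathbb R^n$, representing $\mathcal L=\sum_i\lambda_iu_iu_i^\top$. A procedure INIT preprocesses the input. Each later call to QUERY must return an independent sample from the DPP with kernel $\mathcal L$.

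### 1.1 Our Results

We give a short proof of the main theorem of Song et al. (2024), their Theorem 5.1, in a slightly stronger form.

**Theorem 1.3** (Informal version of Theorem 5.1). *Repeated sampling can be solved in $O(nd)$ space, with INIT taking $O(nd^{\omega-1})$ time and QUERY taking $O(d+k^3\log n+k^\omega d)$ time whenever its output has size $k$.*

**Remark 1.4.** The formal version also covers the third operation in their theorem, which samples a row according to an arbitrary quadratic form. We retain the classical spectral sampler and their batches of $d$ rows, and our individual ingredients are known (Section 2). Our contribution is to show that the rest of their construction and analysis can be removed.

**Roadmap.** Section 2 credits earlier work, and Section 3 fixes notation. Section 4 compares the two proofs. Section 5 contains the whole proof, and Section 6 concludes. Appendix A gives two variants that the proof does not need.

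## 2 RELATED WORK

**Spectral sampling.** Choosing eigenvectors by coin tosses and then choosing items one at a time is the algorithm of Hough et al. (2006). Its Gram–Schmidt form and its "base times height" justification are standard; see Kulesza and Taskar (2012), Dereziński (2019) and Gautier et al. (2019). Lemma 5.4 is this classical argument, written out in full. A rank-one update like ours also appears in the Cholesky sampler of Han et al. (2022a).

**Sampling trees.** Gillenwater et al. (2019) introduced trees for repeated DPP sampling. The version of Han et al. (2022a) samples in $O(d+k^3\log n+k^4)$ time and needs $O(nd^2)$ preprocessing time and space. Han et al. (2022b) save space by placing several items in each leaf. Song et al. (2024) combine leaves of size $d$ with fast matrix multiplication and inverse maintenance. Theirs is the only earlier proof of the theorem that we know.

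Outside the DPP literature, the closest work is Lemma 3.2 of Bharadwaj et al. (2023). It samples rows according to a positive semidefinite form by inversion sampling on a segment tree of Gram matrices. With leaves of size $d$, it spends $O(nd^2)$ time on construction and $O(d^3)$ time at a leaf for a general such form, so it does not give the required bounds. Inversion sampling from cumulative sums is textbook material (Devroye, 1986).

**Rejection sampling.** Dereziński et al. (2019) and Barthelmé et al. (2023) sample projection DPPs by rejection. These algorithms are simple, but their running times are unbounded in the worst case, so they do not prove the theorem. We return to them in Appendix A.2.

## 3 PRELIMINARY

**Notations.** We write $A_{S,T}$ for the submatrix with rows $S$ and columns $T$, where a colon selects all indices. We set $A_S:=A_{S,S}$ and $\langle A,B\rangle:=\sum_{i,j}A_{ij}B_{ij}$. An empty determinant equals $1$.

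Let $U:=[u_1\ \cdots\ u_d]$ and $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, so that $U^\top U=I$ and $\mathcal L=U\Lambda U^\top$. We may assume that $d$ divides $n$ by appending fewer than $d$ zero rows to $U$. This at most doubles $n$, and zero rows are never sampled. The $b$-th *block* $V_b\in\mathbb R^{d\times d}$ consists of rows $(b-1)d+1,\dots,bd$ of $U$. Given $E\subseteq[d]$, we put $k:=|E|$ and $z_j:=U_{j,E}^\top\in\mathbb R^k$.

As in Song et al. (2024), real arithmetic, comparisons and uniform random draws have unit cost. We use two standard facts.

**Fact 3.1** (Matrix multiplication). *For $\omega=2.373$, two $m\times m$ matrices can be multiplied in $O(m^\omega)$ time and $O(m^2)$ space.*

The time bound follows from Alman and Vassilevska Williams (2021), and the space bound from evaluating the recursion depth first. Everything below holds for any $\omega\ge2$ with this property. In particular, it holds for the optimal exponent up to the customary $o(1)$.

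**Fact 3.2** (Cauchy–Binet). *For $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{d\times m}$,*
$$\det(AB)=\sum_{E\subseteq[d],\,|E|=m}\det(A_{:,E})\det(B_{E,:}).$$

## 4 TECHNIQUE OVERVIEW

**Running sums replace the tree.** A tree is the usual tool when sampling weights change, and the weights $z_j^\top Qz_j$ do change after every draw. However, they change only through $Q$ and $E$, while $U$ stays fixed. The total weight of the first $m$ rows is the inner product of $Q$ with a submatrix of their Gram matrix. Hence one fixed array of Gram matrices, recorded every $d$ rows, tabulates the cumulative weights for all $Q$ and $E$ at once.

**Gram–Schmidt replaces the inverse.** Song et al. write the current projection as $I-Z^\top(ZZ^\top)^{-1}Z$, where $Z$ holds the selected rows, and track low-rank changes through each factor. But selecting a row just removes one direction $r$ from the projection. The same vector determines the probability of that selection, which is $\|r\|^2/\operatorname{tr}Q$. Multiplying these probabilities gives the required determinant.

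| Task | Song et al. (2024) | This paper |
|---|---|---|
| Preprocess | Recursive tree and a cost recurrence (their Lemma 5.4) | One running sum |
| Draw one index | Induction over nodes and a separate leaf sampler (their Lemmas 5.2, 5.7, 5.8) | Locate one uniform number |
| Update $Q$ | Woodbury identity and rank bookkeeping (their Lemma 5.6, Claims A.3, A.4) | Subtract $rr^\top/\lVert r\rVert^2$ |
| Identify the output law | Quoted mixture and conditional probability formulas (their Lemma 5.3) | Derived from that subtraction and Cauchy–Binet |

## 5 FAST DPP SAMPLING DATA STRUCTURE

### 5.1 Main Theorem and Algorithm

**Theorem 5.1.** *There is a data structure that uses $O(nd)$ space and supports the following operations, with worst-case time bounds.*

- *INIT$(\{\lambda_i,u_i\}_{i=1}^d)$ takes $O(nd^{\omega-1})$ time.*
- *QUERY$()$ returns an independent sample $Y$ from the DPP with kernel $\mathcal L$ in $O(d+k^3\log n+k^\omega d)$ time, where $k=|Y|\le d$.*
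- *SAMPLE$(Q,E)$ receives a set $E\subseteq[d]$ of size $k$ and any $Q\in\mathbb R^{k\times k}$ whose weights $w_j:=z_j^\top Qz_j$ are nonnegative and not all zero. It returns $j\in[n]$ with probability proportional to $w_j$ in $O(k^2\log n+k^{\omega-1}d)$ time.*

*Proof.* Use Algorithm 1. Lemmas 5.3 and 5.4 prove correctness, and Lemma 5.5 bounds the costs. Queries are independent because they use fresh randomness and leave the stored data unchanged. ∎

**Algorithm 1**

```
INIT
 1: Store U and λ_1, ..., λ_d, and set G_0 ← 0
 2: for b = 1, ..., n/d:  G_b ← G_{b-1} + V_bᵀ V_b

SAMPLE(Q, E)
 3: Draw ρ uniformly from (0, tr Q]
 4: Binary search for the least b with ⟨Q, (G_b)_E⟩ ≥ ρ
 5: V ← (V_b)_{:,E}. Compute the weights of block b as the inner
    products of the rows of VQ with the matching rows of V
 6: Starting from ⟨Q, (G_{b-1})_E⟩, add these weights in order, and
    return the first index j at which the total is at least ρ

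QUERY()
 7: Put each i ∈ [d] in E independently with probability λ_i/(1+λ_i)
 8: k ← |E|,  Q ← I_k,  Y ← ∅
 9: repeat k times:
10:     j ← SAMPLE(Q, E),  Y ← Y ∪ {j}
11:     r ← Q z_j,  Q ← Q − r rᵀ/‖r‖²
12: return Y
```

**Remark 5.2** (Comparison with the original statement). For $1\le k\le d$, our bounds imply the original bounds $O(k^3\log n+k^{\omega-1}d^2)$ for QUERY and $O(k^2\log n+k^{\omega-2}d^2)$ for SAMPLE. For $k=0$, both algorithms just toss $d$ coins. Our condition on $Q$ says only that the requested distribution exists, so $Q$ need not be symmetric or semidefinite. The original statement labels the output "NDPP", but the law specified in their Lemma 5.3 is $\Pr[Y]\propto\det(\mathcal L_Y)$, as here.

### 5.2 Correctness of Sample

**Lemma 5.3.** *The weights $w_j$ sum to $\operatorname{tr}Q$. If they are nonnegative and not all zero, SAMPLE$(Q,E)$ returns $j$ with probability $w_j/\operatorname{tr}Q$.*

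*Proof.* Let $W_m:=w_1+\dots+w_m$, with $W_0=0$. Since $(G_b)_E=\sum_{j\le bd}z_jz_j^\top$, we have
$$W_{bd}=\langle Q,(G_b)_E\rangle .$$
In particular, $G_{n/d}=U^\top U=I$ gives $W_n=\operatorname{tr}Q$. For nonnegative weights the sequence $W_m$ is nondecreasing, so Lines 4–6 return the unique $j$ with $W_{j-1}<\rho\le W_j$. This interval has length $w_j$. ∎

### 5.3 Correctness of Query

**Lemma 5.4.** *The output of QUERY satisfies $|Y|=|E|$ and $\Pr[Y]\propto\det(\mathcal L_Y)$.*

*Proof.* Fix $E$, and let $j_t$ and $r_t$ be the values of $j$ and $r$ in round $t$. The loop keeps the following invariant:

> After $t$ rounds, $Q$ is the orthogonal projection onto $\{z_{j_1},\dots,z_{j_t}\}^\perp$, and $\operatorname{tr}Q=k-t$.

This holds for $t=0$. If it holds before round $t\le k$, the weights $w_j=\|Qz_j\|^2$ are nonnegative and sum to $k-t+1>0$. So Lemma 5.3 applies, and the selected index has $r_t\ne0$. The vector $r_t$ is the component of $z_{j_t}$ orthogonal to the earlier selected rows. Line 11 removes exactly this direction from $Q$, which preserves the invariant.

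Thus the $k$ selected rows are always linearly independent, and $|Y|=k$. Now take any set $Y$ indexing $k$ independent rows $z_j$. By Lemma 5.3, each ordering $(j_1,\dots,j_k)$ of $Y$ is drawn with probability
$$\prod_{t=1}^k\frac{\|r_t\|^2}{k-t+1}=\frac{\det(U_{Y,E})^2}{k!}.$$
The equality holds because the $r_t$ are pairwise orthogonal and arise from the rows $z_{j_t}$ by subtracting combinations of earlier rows, which preserves the determinant.

Summing over the $k!$ orderings gives $\Pr[Y\mid E]=\det(U_{Y,E})^2$. This also holds for a $k$-set with dependent rows, where both sides vanish. Finally, Line 7 gives $\Pr[E]=c\prod_{i\in E}\lambda_i$ with $c:=\prod_{i=1}^d(1+\lambda_i)^{-1}$. Therefore
$$\Pr[Y]=c\sum_{E\subseteq[d],\,|E|=|Y|}\det(U_{Y,E})^2\prod_{i\in E}\lambda_i=c\,\det(\mathcal L_Y),$$
by Fact 3.2 with $A=U_{Y,:}\Lambda$ and $B=U_{Y,:}^\top$. ∎

### 5.4 Running Time and Space

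**Lemma 5.5.** *Algorithm 1 meets the time and space bounds of Theorem 5.1.*

*Proof.* INIT computes $n/d$ products and sums of $d\times d$ matrices, in $O(nd^{\omega-1})$ time. It stores the input and $n/d+1$ such matrices, and every procedure needs $O(d^2)$ working space. The total space is $O(nd)$ because $d\le n$.

In SAMPLE, each of the $O(\log n)$ search steps costs $O(k^2)$. The product $VQ$ splits into $\lceil d/k\rceil$ products of $k\times k$ matrices and costs $O(k^{\omega-1}d)$. The remaining work is $O(kd)$.

QUERY tosses $d$ coins, calls SAMPLE $k$ times, and spends $O(k^2)$ time on each execution of Line 11. ∎

## 6 DISCUSSION

The theorem of Song et al. (2024) follows from running sums, Gram–Schmidt and Cauchy–Binet, with fast multiplication needed only in Lines 2 and 5. Their sampler for nonsymmetric DPPs calls the DPP data structure as a black box, so Algorithm 1 can be substituted there.

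A tree would still be preferable if individual rows of $U$ had to be modified, since one such change can affect every running sum. The original theorem has no operation of this kind.

## References

J. Alman and V. Vassilevska Williams. A refined laser method and faster matrix multiplication. In *SODA*, 2021.

S. Barthelmé, N. Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal point processes. In *AISTATS*, 2023. arXiv:2210.17358.

V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In *NeurIPS*, 2023. arXiv:2301.12584.

M. Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. In *COLT*, 2019. arXiv:1811.03717.

M. Dereziński, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth. Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. In *COLT*, 2019.

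L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

G. Gautier, R. Bardenet, and M. Valko. On two ways to use determinantal point processes for Monte Carlo integration. In *NeurIPS*, 2019. arXiv:2604.19698.

J. Gillenwater, A. Kulesza, Z. Mariet, and S. Vassilvitskii. A tree-based method for fast repeated sampling of determinantal point processes. In *ICML*, 2019.

I. Han, M. Gartrell, J. Gillenwater, E. Dohmatob, and A. Karbasi. Scalable sampling for nonsymmetric determinantal point processes. In *ICLR*, 2022a. arXiv:2201.08417.

I. Han, M. Gartrell, E. Dohmatob, and A. Karbasi. Scalable MCMC sampling for nonsymmetric determinantal point processes. In *ICML*, 2022b. arXiv:2207.00486.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286, 2012.

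Z. Song, J. Yin, L. Zhang, and R. Zhang. Fast dynamic sampling for determinantal point processes. In *AISTATS*, PMLR 238, 2024.

## Appendix

## A TWO VARIANTS

Both variants change how QUERY draws $j$ in Line 10 but keep its distribution, so Lemma 5.4 still applies.

### A.1 Queries Without Fast Matrix Multiplication

Bharadwaj et al. (2023) split a quadratic form into rank-one terms by an eigendecomposition. For an orthogonal projection, the columns already provide such a splitting.

**Proposition A.1.** *After the same INIT, QUERY can be performed in worst-case time $O(d+k^3\log n+k^2d)$.*

*Proof.* Let $q_1,\dots,q_k$ be the columns of the projection $Q$. Then $Q=QQ^\top=\sum_aq_aq_a^\top$ and $\|q_a\|^2=Q_{aa}$. Choose $a$ with probability $Q_{aa}/\operatorname{tr}Q$ and call SAMPLE$(q_aq_a^\top,E)$. By Lemma 5.3, this returns $j$ with probability
$$\sum_{a:\,Q_{aa}>0}\frac{Q_{aa}}{\operatorname{tr}Q}\cdot\frac{(q_a^\top z_j)^2}{Q_{aa}}=\frac{z_j^\top Qz_j}{\operatorname{tr}Q}.$$
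The weights in Line 5 are now the squared entries of $Vq_a$, which take $O(kd)$ time to compute. Each round therefore costs $O(k^2\log n+kd)$. ∎

### A.2 Linear Preprocessing with Expected Query Time

If an expected time bound suffices, the Gram matrices can be dropped as well. The rejection step below is that of Dereziński et al. (2019) and Barthelmé et al. (2023). For general DPPs, the latter rebuild their proposal for each $E$, at a cost at least linear in $n$ (their Section 2.3.1). We avoid this by drawing the proposal as a mixture of squared eigenvectors, as Gautier et al. (2019) do in a continuous setting.

**Proposition A.2.** *After $O(nd)$ preprocessing time and space, an exact DPP sample can be drawn in expected time $O(d+k^3\log(k+1))$, conditional on its size $k$.*

*Proof.* An alias table for a distribution on $[n]$ takes $O(n)$ time and space to build and yields samples in $O(1)$ time (Devroye, 1986, Section III.4). For each $i\in[d]$, build one for the distribution $(U_{ji}^2)_{j\in[n]}$.

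In Line 10, repeat the following trial until it accepts. Choose $i\in E$ uniformly, draw $j$ from table $i$, and accept with probability $\|Qz_j\|^2/\|z_j\|^2\le1$.

A trial proposes $j$ with probability $\|z_j\|^2/k$, so it proposes and accepts $j$ with probability $w_j/k$. The accepted index therefore has the required law, and each trial succeeds with probability $\operatorname{tr}Q/k$. Over all rounds, the expected number of trials is
$$\sum_{t=1}^k\frac{k}{k-t+1}=O(k\log(k+1)).$$
Each trial and each update of $Q$ costs $O(k^2)$, and Line 7 costs $O(d)$. ∎
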